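\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\cA{\mathcal A}
\def\cH{\mathcal H}
\def\ii{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Optimal Decay Rates for the Clamped Timoshenko Beam with One Degenerate Local Kelvin--Voigt Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a clamped Timoshenko beam on $(-1,1)$ with one Kelvin--Voigt damping supported in $[0,1]$. For weakly degenerate coefficients, R.~Liu and Q.~Zhang proved that classical solutions decay like $t^{-1/2}$. Under their assumptions, we show that the exact uniform rate is $t^{-2/3}$ for damping of the shear stress and $t^{-1/2}$ for damping of the bending moment. The upper bound $t^{-2/3}$ holds for every bounded nonnegative shear damping that is bounded away from zero near the end $x=1$. We also find the exact rate for measurable coefficients comparable to $x^\alpha$ on $(0,1)$ with $\alpha\ge1$. For bending damping it is $(t\log t)^{-1/2}$ if $\alpha=1$. If $\alpha>1$, it is $t^{-\alpha/(\alpha+1)}$ for different wave speeds and $t^{-(\alpha+1)/4}$ for equal wave speeds. For shear damping it is the faster of this rate and $t^{-2/3}$.
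\end{abstract}

\section{Introduction}

This paper concerns the clamped Timoshenko beam with Kelvin--Voigt damping
\begin{equation}\label{system}
\left\{\begin{array}{l}
\rho_1w_{tt}-\big[\kappa_1(w'+\phi)+D_1(w'+\phi)_t\big]'=0,\\[1mm]
\rho_2\phi_{tt}-(\kappa_2\phi'+D_2\phi_t')'+\kappa_1(w'+\phi)+D_1(w'+\phi)_t=0,\\[1mm]
w(\pm1,t)=\phi(\pm1,t)=0,\\[1mm]
(w,\phi,w_t,\phi_t)|_{t=0}=(w_0,\phi_0,w_1,\phi_1),
\end{array}\right.
\end{equation}
where $x\in(-1,1)$, $t>0$, and $\rho_j,\kappa_j$ are positive constants. The wave speeds are $c_j=\sqrt{\kappa_j/\rho_j}$. Only one damping is present, and its coefficient is denoted by $D$. We speak of \emph{shear damping} if $(D_1,D_2)=(D,0)$ and of \emph{bending damping} if $(D_1,D_2)=(0,D)$. We always assume that
\begin{equation}\label{H0}
D\in L^\infty(-1,1),\quad D\ge0,\quad \operatorname*{ess\,inf}_{(x_*,1)}D>0\ \text{ for some }x_*\in(0,1).\tag{H0}
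\end{equation}
Write $f\asymp g$ if $C^{-1}g\le f\le Cg$ for some $C>0$. We call $D$ \emph{weakly degenerate} if
\begin{equation}\label{HW}
\begin{array}{l}
D=0\text{ on }(-1,0),\quad D\asymp a\text{ on }(0,1),\quad\text{where } a\in C([0,1])\cap C^1((0,1]),\\[1mm]
a>0\text{ and }x|a'|\le\alpha a\text{ on }(0,1]\text{ for some }\alpha\in[0,1),
\end{array}\tag{HW}
\end{equation}
and \emph{strongly degenerate} if
\begin{equation}\label{HS}
D=0\text{ on }(-1,0),\qquad D\asymp x^\alpha\text{ on }(0,1)\text{ for some }\alpha\ge1.\tag{HS}
\end{equation}
In both cases $D$ itself need only be measurable. The energy
\[
E(t)=\frac12\int_{-1}^1\big(\kappa_1|w'+\phi|^2+\kappa_2|\phi'|^2+\rho_1|w_t|^2+\rho_2|\phi_t|^2\big)dx
\]
of a classical solution satisfies
\[
E'(t)=-\int_{-1}^1\big(D_1|w_t'+\phi_t|^2+D_2|\phi_t'|^2\big)dx .
\]
All decay rates below refer to $\sqrt{E(t)}$.

When both dampings are present, the known rates depend on the behavior of the coefficients at the interface. Zhao, Liu and Zhang \cite{Zhao} proved exponential stability for a class of $C^{1,1}$ coefficients. Less regular coefficients were treated by Tian and Zhang \cite{Tian} and by Z.~Liu and Zhang \cite{ZLiu}. For two weakly degenerate dampings, R.~Liu and Zhang \cite{RLiu} obtained the rate $t^{-(2-\alpha)/(1-\alpha)}$, where $\alpha$ is the smaller of the two exponents. Han, Liu and Zhang \cite{Han} had found this rate for the string.

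With one damping, the known rate is $t^{-1/2}$. Malacarne and Mu\~noz Rivera \cite{Malacarne} proved it for global damping. Ghader and Wehbe \cite{Ghader} proved it for a bending damping that is continuous and positive on some closed interval. They also showed that it is optimal for certain piecewise constant coefficients under Dirichlet--Neumann boundary conditions. The same rate was obtained for fractional Kelvin--Voigt damping in \cite{Guesmia}. The closest work is that of R.~Liu and Zhang \cite{LZ}. They proved the rate $t^{-1/2}$ for \eqref{system}, with either damping, when \eqref{HW} holds with $D=a$ and $a(0)=0$. They left two questions open: whether this rate is optimal, and what happens for $\alpha\ge1$.

We answer the first question, and we answer the second for coefficients comparable to $x^\alpha$. For shear damping, $t^{-1/2}$ is not optimal: it improves to $t^{-2/3}$ under \eqref{H0} alone. The gain comes from a boundary layer of width $\omega^{-1/2}$, which a bending wave of frequency $\omega$ creates at the damped clamped end. Under \eqref{HW} or \eqref{HS} we prove matching upper and lower bounds for both dampings and all wave speeds.

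We use the frequency domain method \cite{BD,BT,RSS}. As in \cite{LZ}, we work with the total viscoelastic stress. The global multipliers used there are replaced by estimates on intervals whose length depends on the frequency. At a weakly degenerate interface, this length is the one behind the rate in \cite{Han}. For the lower bounds we force the undamped wave and tune the frequency to resonance by a continuity argument.

Section 2 states the results and the preliminaries, Section 3 contains the proofs, and Section 4 summarizes the rates. The notation $f\lesssim g$ means $f\le Cg$, where $C$ depends only on the coefficients of \eqref{system}.

\section{Main Results and Preliminaries}

Let $\cH=H_0^1(-1,1)^2\times L^2(-1,1)^2$, with
\[
\|(w,\phi,v,\psi)\|_\cH^2=\int_{-1}^1\big(\kappa_1|w'+\phi|^2+\kappa_2|\phi'|^2+\rho_1|v|^2+\rho_2|\psi|^2\big)dx .
\]
For $U=(w,\phi,v,\psi)$ put $T=\kappa_1(w'+\phi)+D_1(v'+\psi)$ and $R=\kappa_2\phi'+D_2\psi'$, and define
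\begin{gather*}
\cA U=\big(v,\ \psi,\ \rho_1^{-1}T',\ \rho_2^{-1}(R'-T)\big),\\
\mathcal D(\cA)=\big\{U\in\cH:\ v,\psi\in H_0^1(-1,1),\ T',R'\in L^2(-1,1)\big\}.
\end{gather*}
Then \eqref{system} reads $U_t=\cA U$, and
\begin{equation}\label{diss}
\re\langle\cA U,U\rangle_\cH=-\int_{-1}^1\big(D_1|v'+\psi|^2+D_2|\psi'|^2\big)dx .
\end{equation}
The next lemma is standard (compare \cite{Ghader,Tian}). We include the argument because $D$ is only measurable.

\begin{lemma}\label{well}
Under \eqref{H0}, $\cA$ generates a contraction semigroup on $\cH$, and $\ii\mathbb R\subset\rho(\cA)$.
\end{lemma}

\begin{proof}
Let $\omega\in\mathbb R$. After elimination of $v$ and $\psi$, the equation $(\ii\omega-\cA)U=F$ is equivalent to a variational problem on $H_0^1(-1,1)^2$ with quadratic form
\[
\int_{-1}^1\Big[(\kappa_1+\ii\omega D_1)|w'+\phi|^2+(\kappa_2+\ii\omega D_2)|\phi'|^2-\omega^2\big(\rho_1|w|^2+\rho_2|\phi|^2\big)\Big]dx .
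\]
For $\omega=0$ the form is coercive. Hence $0\in\rho(\cA)$, and $\cA$ generates a contraction semigroup by \eqref{diss} and the Lumer--Phillips theorem.

For $\omega\ne0$ the form is a compact perturbation of a coercive one, so it suffices to prove injectivity. If $\cA U=\ii\omega U$, the viscous terms vanish by \eqref{diss}, and $(w,\phi)$ solves the undamped system of ordinary differential equations. For shear damping, $w'+\phi=0$ near $x=1$. There $T=0$, so $w=0$ and then $\phi=0$. For bending damping, $\phi'=0$ near $x=1$. There $\phi=R=0$, so $T=0$ and then $w=0$. Uniqueness for the Cauchy problem gives $U=0$.
\end{proof}

The following is a special case of \cite[Theorems 1.1 and 3.2]{RSS}. The upper bound for $r=0$ is due to Borichev and Tomilov \cite{BT}, and the lower bound to Batty and Duyckaerts \cite{BD}.

\begin{lemma}\label{freq}
Let $A$ generate a bounded $C_0$-semigroup on a Hilbert space, with $\ii\mathbb R\subset\rho(A)$. Let $\beta>0$ and $r\ge0$. If
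\[
\sup_{|\omega|\le s}\|(\ii\omega-A)^{-1}\|=O\big(s^\beta(\log s)^{-r}\big)\quad(s\to\infty),
\]
then $\|e^{tA}A^{-1}\|=O\big((t(\log t)^r)^{-1/\beta}\big)$ as $t\to\infty$. If the first estimate is two-sided, so is the second.
\end{lemma}

Our results are the following two theorems.

\begin{theorem}\label{th1}
For shear damping satisfying \eqref{H0},
\[
\|e^{t\cA}U_0\|_\cH\le\frac{C}{t^{2/3}}\|U_0\|_{\mathcal D(\cA)},\qquad t>0,\quad U_0\in\mathcal D(\cA).
\]
\end{theorem}

\begin{theorem}\label{th2}
Assume \eqref{HW} or \eqref{HS}. Under \eqref{HS}, put
\[
\mu=\frac{\alpha}{\alpha+1}\ \text{ if }c_1\ne c_2,\qquad \mu=\frac{\alpha+1}{4}\ \text{ if }c_1=c_2 .
\]
The following two-sided estimates hold for all large $t$.
\begin{enumerate}
\item[\rm(i)] For shear damping,
\[
\|e^{t\cA}\cA^{-1}\|\asymp
\begin{cases}
t^{-2/3}&\text{under \eqref{HW}},\\
t^{-\max\{2/3,\,\mu\}}&\text{under \eqref{HS}}.
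\end{cases}
\]
\item[\rm(ii)] For bending damping,
\[
\|e^{t\cA}\cA^{-1}\|\asymp
\begin{cases}
t^{-1/2}&\text{under \eqref{HW}},\\
(t\log t)^{-1/2}&\text{under \eqref{HS} with }\alpha=1,\\
t^{-\mu}&\text{under \eqref{HS} with }\alpha>1.
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{remark}\rm
By Theorem \ref{th2}(i), the exponent in Theorem \ref{th1} cannot be increased for the class \eqref{H0}. Theorem \ref{th1} includes a constant $D_1$, and its proof uses the boundary conditions at $x=1$. Thus the optimality of $t^{-1/2}$ for global damping \cite{Malacarne} does not extend to the clamped beam with shear damping.
\end{remark}

\section{Polynomial Stability Analysis}

Since $\cA$ commutes with complex conjugation, it suffices to estimate the resolvent as $\omega\to+\infty$. \emph{Throughout this section \eqref{H0} holds and $\omega$ is sufficiently large.} Let
\[
(\ii\omega-\cA)U=F,\qquad U=(w,\phi,v,\psi),\quad F=(f_1,f_2,f_3,f_4).
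\]
With $g_1=f_1'+f_2$, $g_2=f_2'$ and $K_j=\kappa_j+\ii\omega D_j$, this gives
\begin{equation}\label{res}
\begin{aligned}
T'&=\rho_1(\ii\omega v-f_3),& v'+\psi&=\frac{\ii\omega T-\kappa_1g_1}{K_1},& w'+\phi&=\frac{T+D_1g_1}{K_1},\\
R'-T&=\rho_2(\ii\omega\psi-f_4),&\psi'&=\frac{\ii\omega R-\kappa_2g_2}{K_2},&\phi'&=\frac{R+D_2g_2}{K_2}.
\end{aligned}
\end{equation}
Let $j=1$ for shear damping and $j=2$ for bending damping, and set
\[
k=\frac\omega{c_j},\qquad \nu=\frac{c_j}{c_{3-j}},\qquad b=\frac{\omega D}{\kappa_j},\qquad m=\frac1{1+\ii b},\qquad W=\re(\ii km)=\frac{kb}{1+b^2}.
\]
Equal wave speeds correspond to $\nu=1$. For shear damping define
\begin{align*}
Z=(p,u,q,z)&=\big(T/\sqrt{\kappa_1},\ \sqrt{\rho_1}\,v,\ R/\sqrt{\kappa_2},\ \sqrt{\rho_2}\,\psi\big),\\
h=(h_1,h_2,h_3,h_4)&=-\big(\rho_1f_3/\sqrt{\kappa_1},\ \sqrt{\rho_1}\,g_1,\ \rho_2f_4/\sqrt{\kappa_2},\ \sqrt{\rho_2}\,g_2\big).
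\end{align*}
For bending damping, exchange the first pair of entries with the second pair on both right-hand sides. In either case $(p,u)$ is the damped wave and $(q,z)$ is the undamped wave. We have $Z\in H^1(-1,1)^4$, $u(\pm1)=z(\pm1)=0$, and
\begin{subequations}\label{ode}
\begin{align}
p'&=\ii ku+\gamma_1q+h_1,\label{e1}\\
u'&=m(\ii kp+h_2)-\gamma_2z,\label{e2}\\
q'&=\ii\nu kz+\gamma_3p+h_3,\label{e3}\\
z'&=\ii\nu kq-\gamma_4u+h_4,\label{e4}
\end{align}
\end{subequations}
where
\[
(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=
\begin{cases}
\big(0,\sqrt{\rho_1/\rho_2},\sqrt{\kappa_1/\kappa_2},0\big)&\text{for shear damping},\\
\big(\sqrt{\kappa_1/\kappa_2},0,0,\sqrt{\rho_1/\rho_2}\big)&\text{for bending damping}.
\end{cases}
\]
Since $b\asymp kD$ and $D$ is bounded,
\begin{equation}\label{coef}
\frac1k\lesssim|m|\le1,\qquad |1-m|=b|m|\le1,\qquad \frac1W\asymp D+\frac1{k^2D},\qquad \frac{|m|^2}{W}\asymp\frac1{k^2D}.
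\end{equation}
The last two relations hold where $D>0$.

For functions, $\|\cdot\|$ denotes the norm of $L^2(-1,1)$. We use the quantities
\begin{gather*}
Q=\int_{-1}^1W|p|^2dx,\qquad N=\max_{[0,1]}(|q|+|z|),\qquad L=\|p\|_{L^2(0,1)}+\|u\|_{L^2(0,1)},\\
Y=|p(0)|+|u(0)|,\qquad H=\|h_1\|+\|h_2\|+\frac{\|h_3\|+\|h_4\|}{k},\qquad \sigma=H+\frac{N+L}{k}.
\end{gather*}
By \eqref{diss} and \eqref{res},
\begin{equation}\label{dissQ}
\re\langle F,U\rangle_\cH=c_j\int_{-1}^1W\Big|p+\frac{h_2}{\ii k}\Big|^2dx .
\end{equation}
Using $W\le k$ and the last column of \eqref{res}, we obtain
\begin{equation}\label{norms}
\|h\|\asymp\|F\|_\cH,\qquad \|z\|\le\|U\|_\cH\lesssim\|Z\|+\|h\|,\qquad Q\lesssim\|F\|_\cH\|U\|_\cH+\|F\|_\cH^2 .
\end{equation}
Two direct consequences of \eqref{ode} are
\begin{gather}
\big|(|Z|^2)'\big|\lesssim|Z|^2+|h|^2+kb|m||p||u|,\label{gron}\\
(q\pm z)'=\pm\ii\nu k(q\pm z)+\gamma_3p\mp\gamma_4u+h_3\pm h_4 .\label{wave}
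\end{gather}
Multiply \eqref{wave} by $e^{\ii\tau kx}$ and integrate by parts. For each fixed real $\tau\ne\pm\nu$ and every interval $J\subset[0,1]$, this gives
\begin{equation}\label{osc}
\Big|\int_Je^{\ii\tau kx}q\,dx\Big|+\Big|\int_Je^{\ii\tau kx}z\,dx\Big|\lesssim\sigma .
\end{equation}

\begin{lemma}\label{local}
For every closed interval $J\subset[0,1]$ of length $d\ge1/k$,
\[
\max_J\Big(|u|+\frac{|p|}{kd}\Big)\lesssim\int_J\Big(k|m|+\frac1{kd^2}\Big)|p|\,dx+\sigma .
\]
\end{lemma}

\begin{proof}
By \eqref{e1}, \eqref{e2} and \eqref{osc} with $\tau=0$, for $x,y\in J$,
\[
|u(x)-u(y)|\lesssim k\int_J|m||p|+\sigma,\qquad \Big|p(x)-p(y)-\ii k\int_y^xu\Big|\lesssim\sigma .
\]
Choose $y_1$ in the first third of $J$ and $y_2$ in the last third such that $|p(y_1)|,|p(y_2)|\le\frac3d\int_J|p|$. By the second inequality, the mean of $u$ over $(y_1,y_2)$ is $O\big(\frac1{kd^2}\int_J|p|+\sigma\big)$. The first inequality then bounds $\max_J|u|$. Finally, $|p(x)|\lesssim|p(y_1)|+kd\max_J|u|+\sigma$.
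\end{proof}

The next lemma describes the boundary layer. Its second estimate produces the exponent $2/3$.

\begin{lemma}\label{layer}
For either damping,
\begin{equation}\label{p1}
|p(1)|\lesssim k^{1/4}Q^{1/2}+k^{1/2}\sigma .
\end{equation}
For shear damping, moreover,
\begin{equation}\label{q1}
|q(1)|\lesssim k^{3/4}Q^{1/2}+k^{1/2}\sigma+\|h\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $d=k^{-1/2}$ and $J=[1-d,1]$. On $J$ we have $k|m|\asymp W\asymp1$, so $\int_J|p|\lesssim k^{-1/4}Q^{1/2}$. Lemma \ref{local} gives \eqref{p1}.

For shear damping, $\gamma_1=0$ and $\gamma_2>0$. Take $\chi\in C^2(J)$ equal to $0$ near $1-d$ and to $1$ near $1$, with $|\chi^{(n)}|\lesssim d^{-n}$ for $n=0,1,2$. From $u(1)=0$ and \eqref{e1},
\[
\ii k\int_Ju'\chi=-\ii k\int_Ju\chi'=\int_J(p\chi''+h_1\chi').
\]
Inserting \eqref{e2}, we find
\[
\ii k\gamma_2\int_Jz\chi=-\int_Jp\,(\chi''+k^2m\chi)-\int_Jh_1\chi'+\ii k\int_Jmh_2\chi=O\big(k^{3/4}Q^{1/2}+k^{1/4}H\big).
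\]
On the other hand, \eqref{e3} gives
\[
q(1)=\ii\nu k\int_Jz\chi+\int_Jq\chi'+\int_J(\gamma_3p+h_3)\chi .
\]
An integration by parts and \eqref{osc} show that $|\int_Jq\chi'|\lesssim\sigma\int_J|\chi''|\lesssim k^{1/2}\sigma$. This proves \eqref{q1}.
\end{proof}

\subsection{The case of shear damping with a general coefficient}

We first propagate the bounds from $x=1$ without any regularity of $D$.

\begin{lemma}\label{prop}
Let $N_*=\max_{[-1,1]}|Z|$. Then $N_*^2\lesssim|Z(1)|^2+k^{3/2}Q+\|h\|^2$.
\end{lemma}

\begin{proof}
By \eqref{gron} and Gronwall's inequality,
\begin{equation}\label{Nstar}
N_*^2\lesssim|Z(1)|^2+\|h\|^2+\int_{-1}^1kb|m||p||u|\,dx .
\end{equation}
Divide $[-1,1]$ into $O(k)$ intervals $J$ of length at most $1/(8k)$. For $0<\theta\le1/4$ put
\begin{gather*}
n_J=\max_J(|p|+|u|),\qquad r_J=\int_J\big(|\gamma_1q+h_1|+|mh_2-\gamma_2z|\big),\\
\Omega_J=\{x\in J:\ |p(x)|<\theta n_J\}.
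\end{gather*}
Then $\sum_Jr_J\lesssim N_*+\|h\|$. We claim that
\begin{equation}\label{level}
k|\Omega_J|\,n_J\lesssim\theta n_J+r_J .
\end{equation}
This is clear if $r_J\ge n_J/8$ or if $\Omega_J$ is empty. Otherwise, \eqref{e1} and \eqref{e2} give
\[
|p(x)-p(y)|+|u(x)-u(y)|\le k|J|n_J+r_J\le n_J/4\qquad(x,y\in J).
\]
Fix $y\in\Omega_J$. Then $|u(y)|\ge n_J/2$, and therefore $|\int_y^xu|\ge|x-y|n_J/4$ for $x\in J$. If $x\in\Omega_J$, \eqref{e1} yields
\[
2\theta n_J\ge|p(x)-p(y)|\ge k|x-y|n_J/4-r_J,
\]
and \eqref{level} follows.

On $\Omega_J$, the integrand in \eqref{Nstar} is at most $k\theta n_J^2$. On $J\setminus\Omega_J$ we use $|u|\le|p|/\theta$ and $kb|m|=W/|m|\lesssim kW$. Summing over $J$,
\[
\int_{-1}^1kb|m||p||u|\,dx\lesssim k\theta^2N_*^2+\theta N_*(N_*+\|h\|)+\frac k\theta\,Q .
\]
Take $\theta=\theta_0k^{-1/2}$ with a small fixed $\theta_0>0$. The terms containing $N_*$ are then absorbed in \eqref{Nstar}.
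\end{proof}

\begin{lemma}\label{up1}
For shear damping, $\|(\ii\omega-\cA)^{-1}\|\lesssim k^{3/2}$.
\end{lemma}

\begin{proof}
We have $\sigma\lesssim\|h\|+N_*/k$ and $u(1)=z(1)=0$. By Lemma \ref{layer},
\[
|Z(1)|^2\lesssim k^{3/2}Q+k\|h\|^2+k^{-1}N_*^2 .
\]
Lemma \ref{prop} gives $N_*^2\lesssim k^{3/2}(Q+\|h\|^2)$. Hence $\|U\|_\cH^2\lesssim k^{3/2}(\|F\|_\cH\|U\|_\cH+\|F\|_\cH^2)$ by \eqref{norms}, and Young's inequality ends the proof.
\end{proof}

\subsection{The degenerate cases: upper bounds}

From now on \eqref{HW} or \eqref{HS} holds. Under \eqref{HS} we use the lengths
\[
\ell=k^{-2/(\alpha+1)},\qquad\lambda=k^{-1/\alpha},\qquad\text{which satisfy }1/k\le\ell\le\lambda .
\]
Since $b\asymp kx^\alpha$,
\begin{equation}\label{scales}
\begin{gathered}
kb\lesssim1/\ell\ \text{ on }[0,2\ell],\qquad W\asymp1/\ell\ \text{ on }[\ell,2\ell],\\
W\asymp k\ \text{ on }[\lambda,2\lambda],\qquad W\gtrsim1\ \text{ on }[\ell,1].
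\end{gathered}
\end{equation}
Define
\begin{equation}\label{eta}
\eta=\begin{cases}
k^{-1}&\text{under \eqref{HW}},\\
k^{-1}(\log k)^{1/2}&\text{under \eqref{HS}},\ \alpha=1,\\
(\lambda/k)^{1/2}&\text{under \eqref{HS}},\ \alpha>1,\ \nu\ne1,\\
\ell&\text{under \eqref{HS}},\ \alpha>1,\ \nu=1.
\end{cases}
\end{equation}
Then $\eta\ge1/k$ and $\eta\to0$. We shall show that the resolvent grows exactly like
\begin{equation}\label{M}
M(k)=\begin{cases}\min\{\eta^{-2},k^{3/2}\}&\text{for shear damping},\\ \eta^{-2}&\text{for bending damping}.\end{cases}
\end{equation}

\begin{lemma}\label{small}
Put $X=Q^{1/2}+\eta N+H$. Then $L+|u(0)|\lesssim X$. Moreover,
\begin{align}
Y&\lesssim k^{1/4}Q^{1/2}+k^{1/2}\sigma&&\text{under \eqref{HW}},\label{YW}\\
|p|+|u|&\lesssim X\quad\text{on }[0,2\ell]\cup[\lambda,2\lambda]&&\text{under \eqref{HS}}.\label{YS}
\end{align}
\end{lemma}

\begin{proof}
It suffices to prove the assertions with $X+\sigma$ in place of $X$. Indeed $\sigma\le X+L/k$, so $L\lesssim X+\sigma$ implies $L+\sigma\lesssim X$.

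\emph{Assume \eqref{HW}.} For $0<x\le y\le1$ we have $(x/y)^\alpha\le a(x)/a(y)\le(y/x)^\alpha$. Hence $\int_0^yD\lesssim ya(y)$ and $\int_0^yD^{-1}\lesssim y/a(y)$. By \eqref{coef} and the Cauchy--Schwarz inequality,
\begin{equation}\label{mp}
k\int_0^y|m||p|\lesssim\Big(\frac y{a(y)}\Big)^{1/2}Q^{1/2},\qquad
\int_0^y|p|\lesssim\Big(ya(y)+\frac y{k^2a(y)}\Big)^{1/2}Q^{1/2}.
\end{equation}
Lemma \ref{local} with $J=[0,1]$ gives $\max_{[0,1]}|u|\lesssim Q^{1/2}+\sigma$.

Since $y^2/a(y)\to0$ as $y\to0$, there is $\delta\in(0,1)$ with $k\delta^2=a(\delta)$. It satisfies $\delta\lesssim k^{-1/2}$ and $k\delta\ge a(1)\delta^{\alpha-1}\ge1$. For $y=\delta$, the two bounds in \eqref{mp} are $O((k\delta)^{-1/2}Q^{1/2})$ and $O((k\delta^3)^{1/2}Q^{1/2})$. Lemma \ref{local} with $J=[0,\delta]$ therefore gives
\[
\max_{[0,\delta]}|p|\lesssim(k\delta)^{1/2}Q^{1/2}+k\delta\sigma\lesssim k^{1/4}Q^{1/2}+k^{1/2}\sigma .
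\]
This proves \eqref{YW}, and it shows that $\int_0^{1/k}|p|^2\lesssim Q+\sigma^2$. On $[1/k,1]$ we have $W\gtrsim1$. Thus $L\lesssim Q^{1/2}+\sigma$.

\emph{Assume \eqref{HS}.} Call an interval $J\subset[0,1]$ a cell if $1/k\le|J|\le2/k$. Every subinterval of $[0,1]$ of length at least $1/k$ can be divided into cells. On a cell, Lemma \ref{local} gives
\begin{equation}\label{cell}
\max_J(|p|+|u|)^2\lesssim k\int_J|p|^2+\sigma^2 .
\end{equation}
With \eqref{scales}, this proves the bound on $[\lambda,2\lambda]$. The interval $[\ell,2\ell]$ consists of at least $k\ell/2$ cells, and $\int_\ell^{2\ell}|p|^2\lesssim\ell Q$. So one of these cells contains a point $x_0$ with $|p(x_0)|+|u(x_0)|\lesssim Q^{1/2}+\sigma$.

Now integrate
\[
\big(e^{\mp\ii kx}(p\pm u)\big)'=e^{\mp\ii kx}\big[\pm\ii k(m-1)p+\gamma_1q\mp\gamma_2z+h_1\pm mh_2\big]
\]
from $x_0$ to any point of $[0,2\ell]$. If $\nu\ne1$, the terms with $q$ and $z$ contribute $O(\sigma)$ by \eqref{osc}. If $\nu=1$, they contribute $O(\ell N)$, and $\ell\le\eta$. Since $\int_0^{2\ell}k|m-1|\lesssim1$, Gronwall's inequality gives $|p|+|u|\lesssim X+\sigma$ on $[0,2\ell]$. As $W\gtrsim1$ on $[\ell,1]$, we get $\|p\|_{L^2(0,1)}\lesssim X+\sigma$. Finally, summing \eqref{cell} over a division of $[0,1]$ into cells gives $L\lesssim\|p\|_{L^2(0,1)}+\sigma$.
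\end{proof}

\begin{lemma}\label{up2}
For either damping, $\|(\ii\omega-\cA)^{-1}\|\lesssim M(k)$.
\end{lemma}

\begin{proof}
Put $S=Q^{1/2}+\|h\|$, so that $L\lesssim S+\eta N$ by Lemma \ref{small}. By \eqref{wave} and $z(1)=0$,
\begin{equation}\label{free}
(q\pm z)(x)=q(1)e^{\pm\ii\nu k(x-1)}+O(L+\|h\|)\quad\text{on }[0,1].
\end{equation}
In particular $N\lesssim|q(1)|+S$. We next estimate $q(1)$.

Let $\gamma=\nu\gamma_1-\gamma_2$, which is nonzero for both dampings. Since $\gamma_1\gamma_3=0$, system \eqref{ode} gives
\begin{equation}\label{second}
(p'-h_1)'+k^2mp=\ii k\gamma z+\ii kmh_2+\gamma_1h_3 .
\end{equation}
Fix $\chi\in C_c^\infty(1,2)$ with $\int\chi=1$. For $1/k\le d\le1/2$ let $\zeta(x)=\chi(x/d)e^{-\ii\nu k(x-1)}$. Then
\[
|\zeta'|\lesssim k,\qquad|\zeta''+k^2m\zeta|\lesssim k^2|m-\nu^2|+k/d,
\]
and, by \eqref{free},
\[
\frac1d\int z\zeta=\frac{q(1)}2\Big(1+O\Big(\frac1{kd}\Big)\Big)+O(L+\|h\|).
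\]
Multiply \eqref{second} by $\zeta/(kd)$ and integrate by parts. There is a constant $C_0\ge1$ such that, whenever $kd\ge C_0$,
\begin{equation}\label{test}
|q(1)|\lesssim P_d+d^{-1/2}\|h\|+L,\qquad P_d=\frac1d\int_d^{2d}\Big(k|m-\nu^2|+\frac1d\Big)|p|\,dx .
\end{equation}
We choose $d$ according to the four cases in \eqref{eta}.
\begin{itemize}
\item Under \eqref{HW}, take $d=1/2$. Then $P_d\lesssim kQ^{1/2}$.
\item If $\alpha=1$, the number of dyadic values $d\in[C_0/k,1/2]$ is comparable to $\log k$. Choose one with $\int_d^{2d}W|p|^2\lesssim Q/\log k$. Since $W\asymp1/d$ on $[d,2d]$, we get $P_d\lesssim k(Q/\log k)^{1/2}$.
\item If $\alpha>1$ and $\nu\ne1$, take $d=\lambda$. Then $kd\to\infty$, and $P_d\lesssim(k/\lambda)^{1/2}Q^{1/2}$ by \eqref{scales}.
\item If $\alpha>1$ and $\nu=1$, take $d=\ell$. Then $kd\to\infty$, and $k|m-1|\lesssim1/\ell$ on $[\ell,2\ell]$. Hence $P_d\lesssim\ell^{-1}Q^{1/2}$ by \eqref{scales}.
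\end{itemize}
In every case $P_d\lesssim\eta^{-1}Q^{1/2}$ and $d^{-1/2}\lesssim\eta^{-1}$. Thus $N\lesssim\eta^{-1}S+\eta N$, that is, $N\lesssim\eta^{-1}S$. For shear damping, \eqref{q1} also gives $N\lesssim k^{3/4}S+k^{-1/2}N$. For both dampings we conclude that
\[
N+L\lesssim M^{1/2}S .
\]

Under \eqref{HS}, $Y\lesssim S+N$ by \eqref{YS}. Under \eqref{HW}, $Y\lesssim k^{1/2}S+N$ by \eqref{YW}, and $k\le M$. On $[-1,0]$ we have $b=0$, so \eqref{gron} gives $|Z|\lesssim Y+N+\|h\|\lesssim M^{1/2}S$ there. By \eqref{norms},
\[
\|U\|_\cH^2\lesssim MS^2\lesssim M\big(\|F\|_\cH\|U\|_\cH+\|F\|_\cH^2\big),
\]
and the lemma follows.
\end{proof}

\subsection{The degenerate cases: lower bounds}

In this subsection only the undamped wave is forced. Put $\xi=\nu k$ and take
\begin{equation}\label{force}
h_1=h_2=h_4=0,\qquad h_3(x)=\mathbf 1_{(0,1)}(x)\sin\xi(1-x).
\end{equation}
The corresponding $F$ has one nonzero component, a constant multiple of $h_3$. This component is $f_4$ for shear damping and $f_3$ for bending damping. Thus $\|F\|_\cH\asymp1$, and
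\[
\Theta(k)=\int_0^1zh_3\,dx
\]
depends continuously on $k$. By \eqref{dissQ} and \eqref{norms},
\begin{equation}\label{Theta}
Q\asymp|\re\Theta|\le N,\qquad|\Theta|\lesssim\|(\ii\omega-\cA)^{-1}\| .
\end{equation}
Integrate \eqref{wave} from $x=1$ and write $y=1-x$. Since $\int_0^ye^{\pm\ii\xi s}\sin\xi s\,ds=\pm\ii y/2+O(1/k)$,
\begin{equation}\label{rep}
(q\pm z)(x)=e^{\mp\ii\xi y}\Big(q(1)\mp\frac{\ii y}2\Big)+O\Big(L+\frac1k\Big)\quad\text{on }[0,1].
\end{equation}
At $x=0$ this gives $1\lesssim N+L+1/k$. Lemma \ref{small} and \eqref{Theta} give $L\lesssim N^{1/2}+\eta N+1/k$. Hence $N\gtrsim1$. As $H\le1/k$, it follows that
\begin{equation}\label{simple}
N\gtrsim1,\qquad X\asymp Q^{1/2}+\eta N\lesssim N,\qquad\sigma\lesssim N/k .
\end{equation}

We first show that the elastic part reflects the two waves independently, up to $O(1/k)$. This holds even for equal speeds.

\begin{lemma}\label{elastic}
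For the forcing \eqref{force},
\begin{gather}
|u(0)\cos k-\ii p(0)\sin k|+|z(0)\cos\xi-\ii q(0)\sin\xi|\lesssim(Y+N)/k,\label{refl}\\
\big|\re(p\bar u)(0)\big|\lesssim Y(Y+N)/k .\label{flux}
\end{gather}
If $\nu\ne1$, then also
\begin{equation}\label{ends}
\begin{aligned}
p(-1)&=p(0)\cos k-\ii u(0)\sin k+O((Y+N)/k),\\
q(-1)&=q(0)\cos\xi-\ii z(0)\sin\xi+O((Y+N)/k).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
On $[-1,0]$ we have $m=1$ and $h=0$, and $|Z|\lesssim Y+N$ by \eqref{gron}. Put
\[
V_\pm(x)=\begin{pmatrix}e^{\mp\ii k(x+1)}(p\pm u)\\ e^{\mp\ii\xi(x+1)}(q\pm z)\end{pmatrix}.
\]
By \eqref{ode},
\[
V_\pm'=\frac12\begin{pmatrix}
e^{\mp\ii k(x+1)}\big[(\gamma_1-\gamma_2)(q\pm z)+(\gamma_1+\gamma_2)(q\mp z)\big]\\[1mm]
e^{\mp\ii\xi(x+1)}\big[(\gamma_3-\gamma_4)(p\pm u)+(\gamma_3+\gamma_4)(p\mp u)\big]
\end{pmatrix}.
\]
Thus $|V_\pm|+|V_\pm'|\lesssim Y+N$, and $V_\pm'=GV_\pm+r_\pm$, where
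\[
G=\frac12\begin{pmatrix}0&\gamma_1-\gamma_2\\ \gamma_3-\gamma_4&0\end{pmatrix}\ \text{ if }\nu=1,\qquad G=0\ \text{ if }\nu\ne1 .
\]
Each term of $r_\pm$ is a constant times a component of $V_+$ or $V_-$ times $e^{\ii\tau k(x+1)}$, with $\tau\in\{\pm(1+\nu),\pm(1-\nu)\}\setminus\{0\}$. Duhamel's formula and one integration by parts give
\[
V_\pm(0)=e^GV_\pm(-1)+O((Y+N)/k).
\]
The matrix $G$ is the same for both signs, and $V_+(-1)=V_-(-1)=(p(-1),q(-1))^\top$. Subtracting the two formulas gives \eqref{refl}. Adding them gives \eqref{ends} when $\nu\ne1$. Finally, \eqref{flux} follows from \eqref{refl} and the identity
\[
\re(p\bar u)=\re\big[(p\cos k-\ii u\sin k)\overline{(u\cos k-\ii p\sin k)}\big].\qedhere
\]
\end{proof}

We now bound the dissipation from above.

\begin{lemma}\label{reverse}
For the forcing \eqref{force},
\begin{equation}\label{Qmain}
Q\lesssim\big|\re(p\bar u)(0)\big|+\eta NX+\gamma_2\frac Nk\big(|p(0)|+|p(1)|\big).
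\end{equation}
Consequently $Q\lesssim(\eta^2+k^{-3/2})N^2$ in all cases, and $Q\lesssim\eta^2N^2$ for bending damping under \eqref{HS}.
\end{lemma}

\begin{proof}
Put
\[
I_1=\re(q\bar u),\quad I_2=\re(z\bar p),\quad I_3=\re(\bar mz\bar p),\quad A=\im(q\bar p),\quad B=\im(z\bar u).
\]
From \eqref{ode} and \eqref{force} we get the exact identities
\begin{equation}\label{ident}
\begin{gathered}
(\re p\bar u)'=W|p|^2+\gamma_1I_1-\gamma_2I_2,\\
A'=k(\nu I_2-I_1)+\im(h_3\bar p),\qquad B'=k(\nu I_1-I_3).
\end{gathered}
\end{equation}
We claim that
\begin{equation}\label{I3}
\Big|\int_0^1I_3\,dx\Big|\lesssim\eta NX .
\end{equation}
Under \eqref{HW}, this follows from \eqref{mp} with $y=1$. Under \eqref{HS} with $\alpha=1$ or $\nu=1$, we have $\ell\le\eta$. Then \eqref{YS} and \eqref{coef} give
\[
\int_0^1|m||p|\lesssim\ell X+Q^{1/2}\Big(k^{-2}\int_\ell^1x^{-\alpha}dx\Big)^{1/2}\lesssim\eta X,
\]
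which implies \eqref{I3}.

Suppose that $\alpha>1$ and $\nu\ne1$. Take a Lipschitz function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[0,\lambda]$ and to $0$ on $[2\lambda,1]$, with $|\chi'|\lesssim1/\lambda$. By \eqref{ident},
\[
I_3=\re(\bar m_0z\bar p)+\frac{\chi\,\big[(\nu A+B)'-\nu\im(h_3\bar p)\big]}{k(\nu^2-1)},\qquad m_0=m-\chi\frac{\nu^2-m}{\nu^2-1}.
\]
On $[0,\lambda]$ we have $m_0=\nu^2(m-1)/(\nu^2-1)$ and $b\lesssim1$. On $[\lambda,2\lambda]$, $m_0$ is bounded and $b\asymp1$. On $[2\lambda,1]$, $m_0=m$ and $b\gtrsim1$. Hence $|m_0|\lesssim b/(1+b^2)=W/k$ on $[0,1]$. Also $\int_0^1W\lesssim k\lambda+\int_\lambda^1x^{-\alpha}dx\lesssim k\lambda$. Therefore
\[
\int_0^1|m_0z\bar p|\lesssim\frac Nk(k\lambda)^{1/2}Q^{1/2}=\eta NQ^{1/2}.
\]
An integration by parts and \eqref{YS} give $|\int_0^1\chi(\nu A+B)'|\lesssim NX$, and $\int_0^1|h_3p|\le L\lesssim NX$. This proves \eqref{I3}.

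Now integrate \eqref{ident} over $(0,1)$. Since $B(1)=0$ and $|B(0)|\le N|u(0)|\lesssim NX$, the equations for $B$ and $A$ give in turn
\[
\Big|\int_0^1I_1\Big|\lesssim\eta NX,\qquad\Big|\int_0^1I_2\Big|\lesssim\eta NX+\frac Nk\big(|p(0)|+|p(1)|\big).
\]
The first identity reads $Q=-\re(p\bar u)(0)+\int_0^1(\gamma_2I_2-\gamma_1I_1)$, and \eqref{Qmain} follows.

Under \eqref{HS} we have $Y\lesssim X\lesssim N$. Then \eqref{Qmain}, \eqref{flux}, \eqref{p1} and \eqref{simple} give
\[
Q\lesssim\eta NQ^{1/2}+\eta^2N^2+\gamma_2\big(k^{-3/4}NQ^{1/2}+k^{-3/2}N^2\big).
\]
Under \eqref{HW} we have $Y+|p(1)|\lesssim k^{1/4}Q^{1/2}+k^{-1/2}N$, so
\[
Q\lesssim k^{-1/2}Q+k^{-3/4}NQ^{1/2}+k^{-3/2}N^2 .
\]
Since $\gamma_2=0$ for bending damping, Young's inequality gives the remaining assertions.
\end{proof}

\begin{lemma}\label{tune}
Let $\varepsilon(k)=\eta+k^{-3/4}$. For every large integer $n$ there is $k_n$ with $|2\nu k_n-n\pi|\le\pi/4$ such that, at $k=k_n$,
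\[
N\asymp|\Theta|\asymp Q,\qquad|2\nu k_n-n\pi|\lesssim\varepsilon(k_n).
\]
\end{lemma}

\begin{proof}
Lemmas \ref{small} and \ref{reverse} give $L+1/k\lesssim\varepsilon N$ and $Y\lesssim N$. By \eqref{rep},
\[
q=q(1)\cos\xi y-\frac y2\sin\xi y+O(\varepsilon N),\qquad z=-\ii q(1)\sin\xi y-\frac{\ii y}2\cos\xi y+O(\varepsilon N).
\]
Hence $N\lesssim|q(1)|+1$. Inserting these formulas into \eqref{refl} and into the definition of $\Theta$, we obtain
\begin{equation}\label{char}
q(1)\sin2\xi+\frac12\cos2\xi=O(\varepsilon N),\qquad\Theta=-\frac\ii2q(1)+O(\varepsilon N).
\end{equation}
Let $|2\xi-n\pi|\le\pi/4$. Then $|\cos2\xi|\ge1/\sqrt2$, and the first relation forces $|q(1)|\gtrsim1$. Thus $N\asymp|q(1)|\asymp|\Theta|$ on this whole interval.

At the endpoints $2\xi=n\pi\pm\pi/4$, \eqref{char} gives $q(1)=\mp\frac12+o(1)$, and so $\im\Theta=\pm\frac14+o(1)$. By continuity, $\Theta$ is real at some intermediate point $k_n$. There $|\Theta|\asymp Q$ by \eqref{Theta}. Lemma \ref{reverse} now gives $N\lesssim\varepsilon^2N^2$, and \eqref{char} yields $|\sin2\xi|\lesssim N^{-1}+\varepsilon\lesssim\varepsilon$.
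\end{proof}

\begin{lemma}\label{low}
For either damping, $\|(\ii c_jk_n-\cA)^{-1}\|\gtrsim M(k_n)$ along an increasing sequence of integers $n$ with gaps at most $4$.
\end{lemma}

\begin{proof}
Let $k=k_n$. By Lemma \ref{tune} and \eqref{Theta}, we have $N\asymp Q$ and $N\lesssim\|(\ii c_jk-\cA)^{-1}\|$. So it suffices to show that
\begin{equation}\label{goal}
Q\lesssim N^2/M(k).
\end{equation}
Lemma \ref{reverse} gives \eqref{goal} for all large $n$, except for bending damping under \eqref{HW}.

In this last case $\gamma_2=0$, $\eta=1/k$ and $M=k^2$. From \eqref{YW} and Lemmas \ref{reverse} and \ref{tune},
\begin{equation}\label{crude}
Y\lesssim k^{-1/2}N,\qquad k=\frac{n\pi}{2\nu}+O(k^{-3/4}).
\end{equation}
By \eqref{Qmain}, \eqref{simple} and Young's inequality, \eqref{goal} follows once we prove
\begin{equation}\label{goal2}
\big|\re(p\bar u)(0)\big|\lesssim NX/k .
\end{equation}

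Suppose first that $1/(2\nu)$ is not an integer. We have
\[
0<\Big|\sin\frac\pi{2\nu}\Big|\le\Big|\sin\frac{n\pi}{2\nu}\Big|+\Big|\sin\frac{(n+1)\pi}{2\nu}\Big| ,
\]
so $|\sin k_n|\gtrsim1$ for at least one of any two consecutive large integers. For such $n$, \eqref{refl} gives $Y\lesssim|u(0)|+N/k\lesssim X$. Then \eqref{flux} gives \eqref{goal2}.

Suppose next that $1/(2\nu)$ is an integer, so that $\nu\ne1$. Take $n$ divisible by $4$. Both $k$ and $\xi$ are then within $O(k^{-3/4})$ of $2\pi\mathbb Z$. By \eqref{ends} and \eqref{crude},
\[
|p(0)-p(-1)|\lesssim N/k,\qquad|q(0)-q(-1)|\lesssim k^{-3/4}N .
\]
Therefore
\[
|A(0)-A(-1)|\le|q(0)-q(-1)||p(0)|+|q(-1)||p(0)-p(-1)|\lesssim N^2/k\lesssim NX .
\]
On $(-1,0)$ we have $W=0$, $h_3=0$ and $I_3=I_2$. There \eqref{ident} gives $(\re p\bar u)'=\gamma_1I_1$ and $(A+\nu B)'=k(\nu^2-1)I_1$. Since $u(-1)=0$,
\[
\re(p\bar u)(0)=\frac{\gamma_1}{k(\nu^2-1)}\big(A(0)-A(-1)+\nu B(0)\big).
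\]
As $|B(0)|\lesssim NX$, we again obtain \eqref{goal2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Apply Lemmas \ref{well} and \ref{up1}, and then Lemma \ref{freq} with $\beta=3/2$ and $r=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
In the four cases of \eqref{eta}, $\eta^{-2}$ equals
\[
k^2,\qquad k^2/\log k,\qquad k^{(\alpha+1)/\alpha},\qquad k^{4/(\alpha+1)},
\]
respectively. The last two are $k^{1/\mu}$. For shear damping, \eqref{M} gives $M(k)=k^{3/2}$ under \eqref{HW}, and $M(k)=k^{\min\{3/2,\,1/\mu\}}$ for large $k$ under \eqref{HS}. The frequencies in Lemma \ref{low} have bounded gaps. Hence Lemmas \ref{up2} and \ref{low} give
\[
\sup_{|\omega|\le s}\|(\ii\omega-\cA)^{-1}\|\asymp M(s)\qquad\text{for all large }s .
\]
The two-sided part of Lemma \ref{freq} yields the stated rates.
\end{proof}

\section{Conclusion}

We have determined the decay rate of \eqref{system} with one Kelvin--Voigt damping satisfying \eqref{HW} or \eqref{HS}. The table gives the exact order of $\|e^{t\cA}\cA^{-1}\|$. In particular, none of these systems is exponentially stable.

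\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
damping&coefficient&$c_1\ne c_2$&$c_1=c_2$\\ \hline
shear&\eqref{HW}&$t^{-2/3}$&$t^{-2/3}$\\ \hline
shear&\eqref{HS}&$t^{-\max\{2/3,\ \alpha/(\alpha+1)\}}$&$t^{-\max\{2/3,\ (\alpha+1)/4\}}$\\ \hline
bending&\eqref{HW}&$t^{-1/2}$&$t^{-1/2}$\\ \hline
bending&\eqref{HS}, $\alpha=1$&$(t\log t)^{-1/2}$&$(t\log t)^{-1/2}$\\ \hline
bending&\eqref{HS}, $\alpha>1$&$t^{-\alpha/(\alpha+1)}$&$t^{-(\alpha+1)/4}$\\ \hline
\end{tabular}
\end{center}

In the third row, the upper bound for continuous coefficients is due to \cite{Ghader,LZ}, and our contribution is the matching lower bound. Every other row is strictly faster than $t^{-1/2}$.

The proofs use the clamped ends in Lemmas \ref{layer} and \ref{elastic}. We have not determined the exact rates for other boundary conditions, for dampings supported away from both ends, or for coefficients outside \eqref{HW} and \eqref{HS}.

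\end{document}
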